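\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
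\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\title{The Rate of Rank-One Matrix Pursuit\\ Is Nearly Optimal among Efficient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal rank-one matrix pursuit fits any partially observed $n\times m$ matrix, $n\le m$, by a matrix of rank $k$ whose relative squared residual is at most $(1-1/n)^k$. This rate does not improve when the data have low rank. In this paper we prove that, under the randomized Exponential Time Hypothesis, no polynomial time algorithm does substantially better, even on data of low rank. For every $\varepsilon>0$, it is hard to distinguish observations that have an exact completion of rank at most $n^{\varepsilon}$ from observations on which, simultaneously for all $k$, every real matrix of rank $k$ has relative squared residual at least $1-k/n^{1-\varepsilon}$. No bound on the entries of the fitted matrix is assumed. This determines the efficiently achievable tradeoff between rank and residual up to a factor $n^{\varepsilon}$ in the rank. In particular, an efficient algorithm needs rank $n^{1-\varepsilon}$ to improve on the zero matrix by one percent, and on general data it needs that rank to match the best rank-one fit. The hardness persists when the completion has bounded coherence and almost all entries are observed. The proof combines a quantum-proof extractor with Fourier analysis of matrix products.
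\end{abstract}

\noindent\textbf{Key words.} Low rank, matrix completion, matching pursuit, convergence rate, hardness of approximation

\section{Introduction}

Low rank models are a standard way to handle data with missing entries, with collaborative filtering as the best known example. The entries of a matrix $\Y\in\R^{n\times m}$ are revealed on a set $\Omega$ of index pairs. We assume throughout that $n=\min(m,n)$. The low rank matrix completion problem is
\begin{equation}\label{eq:minrank}
\min_{\X\in\R^{n\times m}}\ \rank(\X)\qquad\text{s.t.}\qquad P_\Omega(\X)=P_\Omega(\Y),
\end{equation}
where $P_\Omega$ sets the entries outside $\Omega$ to zero. In practice an exact fit is seldom required, and one trades rank against the residual $\|\X-\Y\|_\Omega=\|P_\Omega(\X-\Y)\|_F$:
\begin{equation}\label{eq:fit}
\min_{\X\in\R^{n\times m}}\ \|\X-\Y\|_\Omega^2\qquad\text{s.t.}\qquad \rank(\X)\le k .
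\end{equation}
Wang, Lai, Lu, Fan, Davulcu and Ye \cite{Wang} proposed orthogonal rank-one matrix pursuit (OR1MP) for this task. They proved that $k$ iterations give a matrix $\X_k$ of rank at most $k$ with
\begin{equation}\label{eq:rate}
\|\X_k-\Y\|_\Omega^2\ \le\ \Bigl(1-\frac1n\Bigr)^{k}\,\|\Y\|_\Omega^2 .
\end{equation}
This bound promises little until $k$ is comparable to $n$. The method, however, is meant for data that have a completion of rank $r\ll n$. The natural question is whether OR1MP, or any other efficient algorithm, can then replace $n$ in \eqref{eq:rate} by a polynomial in $r$ and $\log n$, or at least by $n^{0.99}$.

\subsection{Related Works}

Much is known when $\Omega$ is random and the matrix is incoherent. Cand\`es and Recht \cite{CR} showed that trace norm minimization then recovers the matrix. The optimal sample size was recently obtained in \cite{Hariri,Yan}, and Kelner et al.\ \cite{Kelner} give very fast algorithms. For arbitrary $\Omega$, the greedy methods of Jaggi and Sulovsk\'y \cite{JS}, Shalev-Shwartz et al.\ \cite{SGS} and Bhaskara et al.\ \cite{BRW} have dimension-free sublinear rates. Their error is measured against a norm of the complete matrix, which can be far larger than $\|\Y\|_\Omega$.

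On the negative side, Peeters \cite{Peeters} proved that problem \eqref{eq:minrank} is NP-hard. Gillis and Glineur \cite{GG} proved that problem \eqref{eq:fit} is NP-hard for $k=1$. Hardt et al.\ \cite{HMRW} allowed slack in both the rank and the residual. Under a conjecture on graph coloring, they showed that data of rank four cannot be fitted efficiently by a matrix of any constant rank with bounded entries. Chawin and Haviv \cite{CH} proved NP-hardness of rank $r$ versus $2^{(1-o(1))r/2}$, for constant $r$ and small entrywise error, when the fitted matrix must be bounded or positive semidefinite. Guruswami et al.\ \cite{GRT} obtain growing gaps for a different problem, in which a low rank matrix is sought in an arbitrary linear subspace over a finite field.

These results leave two possibilities open for problem \eqref{eq:fit}:
\begin{itemize}
\item An efficient algorithm might reach a small residual on low rank data with a rank that grows only slowly with $n$.
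\item Even if an accurate fit is hard, the first iterations of a good algorithm might remove much more than a $1/n$ fraction of the squared residual each.
\end{itemize}

In this paper we exclude both, assuming the randomized Exponential Time Hypothesis. We show that data with an exact completion of rank $n^{\varepsilon}$ cannot be efficiently distinguished from data for which
\begin{equation}\label{eq:converse}
\|\X-\Y\|_\Omega^2\ \ge\ \Bigl(1-\frac{\rank(\X)}{n^{1-\varepsilon}}\Bigr)\|\Y\|_\Omega^2
\qquad\text{for all }\X\in\R^{n\times m}.
\end{equation}
Inequality \eqref{eq:converse} is a converse of \eqref{eq:rate} at every rank from $1$ to $n^{1-\varepsilon}$.

The main difficulty is that $\X$ is an arbitrary real matrix. Its unobserved entries may be enormous, and it may fit the observed ones through cancellation. Moreover, its rank is almost $n$, so we cannot afford to lose a power of the rank when we round it to a combinatorial object. We handle this in two steps. First, the rows of our instances are generated by an extractor that is secure against quantum side information, with the column space of $\X$ in the role of the side information. This yields a family of matrices with mean $\bI$ and bounded second moment. Second, we expand a product of such matrices in a Fourier series. The matrices need not commute, and the rank enters the estimate only linearly.

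Our contributions are the following:
\begin{itemize}
\item We prove that no polynomial time algorithm improves the rate \eqref{eq:rate} by a factor $n^{\varepsilon}$, even on data of rank $n^{\varepsilon}$.
\item We show that on such data an efficient algorithm needs rank $n^{1-\varepsilon}$ to remove any constant fraction of the squared residual. Exact completion is the extreme case of this statement.
\item We show that on general data an efficient algorithm needs rank $n^{1-\varepsilon}$ to compete with rank one.
\item We extend the hardness of \eqref{eq:converse} to matrices of coherence at most $6$ with almost all entries observed, and to the $\ell_p$ loss for $1\le p\le2$.
\end{itemize}

\subsection{Notations and Organization}

We write $\Y_\Omega$ for the observed data and $[n]=\{1,\dots,n\}$. Logarithms are to base $2$. The Frobenius, spectral and trace norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The Euclidean norm of a vector is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. An expectation over a finite set refers to the uniform distribution. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$, and inputs are assumed to be sufficiently large.

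The \emph{randomized Exponential Time Hypothesis} (ETH) states that, for some $c_0>0$, no randomized algorithm with bounded error decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{c_0N})$. By the sparsification lemma \cite{IPZ}, it does not matter whether $N$ counts clauses or variables.

Section~2 states the main theorem and constructs the instances. Sections~3 and~4 analyze them for satisfiable and unsatisfiable formulas. Section~5 derives the consequences for algorithms, Section~6 gives the extensions, and Section~7 concludes.

\section{Hard Instances of Matrix Completion}

Our main result is the following reduction, whose correctness does not depend on any hypothesis.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $\delta>0$ and a randomized algorithm with the following properties. Given a 3-CNF formula with $N$ clauses, it runs in time $2^{O(N^{1-\delta})}$ and outputs a partially observed $n\times m$ matrix $\Y_\Omega$ with entries in $\{0,1\}$, where $n\ge N$ and $m=n^2$. Every column contains the same positive number of observed ones.
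\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $\Y_\Omega$ has a $0/1$ completion with at most $n^{\varepsilon}$ distinct columns, and hence of rank at most $n^{\varepsilon}$.
\item[(ii)] If the formula is unsatisfiable, then \eqref{eq:converse} holds with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The construction uses two known results. A \emph{label cover instance} consists of a bipartite graph with left vertex set $W$ and right vertex set $U$, alphabets $\Sigma_W$ and $\Sigma_U$, and a map $\pi_e:\Sigma_W\to\Sigma_U$ for every edge $e$. A labeling of the vertices satisfies $e=(w,u)$ if $\pi_e$ sends the label of $w$ to the label of $u$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labeling. We use the theorem of Moshkovitz and Raz \cite{MR}. See also \cite{BMV}, and \cite[Theorem~3.8]{KM} for a statement with constant degrees.

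\begin{theorem}[\cite{MR,BMV,KM}]\label{thm:lc}
For every $\gamma>0$ there is a polynomial time reduction from 3-CNF formulas with $N$ clauses to label cover instances with at most $N^{1+o(1)}$ vertices. The graph is biregular, and its degrees and alphabet sizes are bounded in terms of $\gamma$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\gamma$.
\end{theorem}

The second result, due to De, Portmann, Vidick and Renner, says that Trevisan's extractor \cite{Trevisan} is quantum-proof. We state it with error $1/4$ and write out the definitions in matrix form.

\begin{theorem}[{\cite[Corollary~5.4]{DPVR}}]\label{thm:ext}
There is a constant $C$ such that, for all large $N_0$ and all $d$ with $d+C\log N_0\le N_0$, there is a polynomial time computable map $\Ext:\{0,1\}^{N_0}\times[M]\to\{0,1\}^d$ with $\log M\le C\log^3N_0$ and the following property. Let $\bP_\omega$, $\omega\in\{0,1\}^{N_0}$, be positive semidefinite matrices of any common size with $\sum_\omega\tr\bP_\omega=1$. Suppose that there is one matrix $\bP'$ with $\bP_\omega\preceq\bP'$ for all $\omega$ and $\tr\bP'\le2^{-d}N_0^{-C}$. Then
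\[
\E_{\theta\in[M]}\sum_{f\in\{0,1\}^d}\Bigl\|\sum_{\omega:\,\Ext(\omega,\theta)=f}\bP_\omega-2^{-d}\sum_\omega\bP_\omega\Bigr\|_*\ \le\ \frac12 .
\]
\end{theorem}

\paragraph{Parameters.}
Fix $\varepsilon$ and set
\[
K=\lceil3/\varepsilon\rceil,\qquad \beta=2^{-K-5},\qquad \gamma=\frac{2^{-K-4}}{K+2}.
\]
Apply Theorem~\ref{thm:lc} with this $\gamma$, and let $\nu=|W|$. By taking disjoint copies we may assume that $N\le\nu\le N^{1+o(1)}$. Let $c$ be a constant integer that is at least $\lceil\log|\Sigma_W|\rceil$ plus the left degree. Define
\[
D=c+K/\beta,\quad s=\lceil\nu^{1/(8D)}\rceil,\quad L=s^2,\quad B=\lceil\nu/L\rceil,\quad t=sB,\quad \kappa=\lceil\log^4\nu\rceil .
\]
The matrix will have $n=2^{Kt}$ rows and $m=n^2$ columns.

Let $\cQ=\F_2^{3cL}$. Let $\cP$ be the $\F_2$-linear space of all maps $\cQ\to\F_2^{\kappa}$ whose coordinates are polynomials of degree at most $D$, and put $d=\dim\cP$. Since $d\le\kappa(3cL+1)^D$, we have
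\begin{equation}\label{eq:sizes}
t=\Theta(\nu^{1-1/(8D)}),\qquad d\le\nu^{1/4+o(1)},\qquad d+L+\kappa B=o(t).
\end{equation}

Divide $W$ into $B$ \emph{blocks} of at most $L$ vertices. Divide $U$ into $t$ \emph{groups} $U_1,\dots,U_t$, each of size at least $|U|/(2t)$. This is possible because $|U|=\Theta(\nu)$.

For each block we read a point $\xi\in\cQ$ as follows. The first $cL$ bits are \emph{public}, and the other $2cL$ bits are \emph{private}. Each vertex $w$ of the block owns a \emph{field} of $c$ public bits. The field holds a label $\mathrm{lab}_w(\xi)\in\Sigma_W$, decoded from $\lceil\log|\Sigma_W|\rceil$ bits by a fixed surjection. It also holds a separate bit $\mathrm{mask}_e(\xi)$ for each edge $e$ at $w$.

\paragraph{Rows.}
Identify $\cP$ with $\{0,1\}^d$, and take $\Ext$ from Theorem~\ref{thm:ext} with $N_0=Kt-d$. Note that $M\le2^{\kappa-1}$. The $n$ rows are the pairs $i=(\omega,g)\in\{0,1\}^{N_0}\times\cP$. Row $i$ carries the polynomial maps
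\[
f_{i,\theta}=\Ext(\omega,\theta)+g,\qquad F_i=\{f_{i,\theta}:\theta\in[M]\}\subset\cP .
\]

\paragraph{Columns.}
A \emph{type} $z$ consists of the following data. In a \emph{random type}, all of them are uniform and independent.
\begin{itemize}
\item A row $i=i(z)$.
\item For each $j\in[t]$, a vertex $u_j\in U_j$ and a function $h_j:\Sigma_U\to\F_2$.
\item For each $b\in[B]$, affine functions $\ell_{b,1},\dots,\ell_{b,s}:\cQ\to\F_2$ and a map $y_b\in\cP$.
\end{itemize}
Let $Z_b\subset\cQ$ be the set of points $\xi$ that satisfy
\begin{align}
&\mathrm{mask}_e(\xi)=h_j\bigl(\pi_e(\mathrm{lab}_w(\xi))\bigr)\quad\text{for all $j$ and all edges $e=(w,u_j)$ with $w$ in block $b$},\label{eq:public}\\
&\ell_{b,1}(\xi)=\dots=\ell_{b,s}(\xi)=0.\label{eq:private}
\end{align}
Let $H_b\subset\cP$ be the subspace of maps that vanish on $Z_b$. The \emph{zero set} of the type is
\[
O_z=\{i'\in[n]:\ F_{i'}\cap(y_b+H_b)\ne\emptyset\ \text{ for some }b\in[B]\}.
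\]

We call $z$ \emph{good} if, for every $b$ and every value of the public bits, at least a fraction $2^{-s-\kappa-2}$ of the values of the private bits give a point $\xi$ that satisfies \eqref{eq:private} and
\begin{equation}\label{eq:alive}
y_b(\xi)=0,\qquad f(\xi)\ne0\ \text{ for all }f\in F_{i(z)} .
\end{equation}
Condition \eqref{eq:public} can always be met by setting the mask bits. So for a good type, each $Z_b$ contains a point that satisfies \eqref{eq:alive}. No member of $F_{i(z)}$ agrees with $y_b$ at this point, and therefore $i(z)\notin O_z$. It follows that Step~3 of Algorithm~\ref{alg} is well defined.

\begin{algorithm}[ht]
\caption{Reduction from 3SAT to Matrix Completion}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} A 3-CNF formula and $\varepsilon$.
\STATE \textbf{Step 1:} Compute the label cover instance and the sets $F_i$, $i\in[n]$.
\STATE \textbf{Step 2:} Draw $4m$ independent random types, and let $z_1,\dots,z_m$ be the first $m$ good ones. If fewer than $m$ are good, output the fully observed all-ones matrix and stop.
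\STATE \textbf{Step 3:} For each $a\in[m]$, reveal in column $a$ the value $1$ in row $i(z_a)$ and the value $0$ in all rows of $O_{z_a}$.
\STATE \textbf{Output:} The revealed entries $\Y_\Omega$.
\end{algorithmic}
\end{algorithm}

By \eqref{eq:sizes}, the sets $\cQ$, $\cP$ and $[M]$ have size $2^{o(t)}$, so every test in the algorithm can be done by enumeration. The running time is $2^{O(t)}\le2^{O(N^{1-\delta})}$ with $\delta=1/(9D)$.

\begin{remark}
Several ingredients come from earlier work on cliques and colorings. Randomizing the honest solution by masks is the idea of Feige and Kilian \cite{FK}. Testing many neighbors against one random function $h_j$ follows H\aa stad \cite{Hastad} and Khot \cite{Khot01}. The space $\cP$ is a form of the low-degree long code \cite{Barak,DG}. Khot \cite{Khot06} used a subexponential reduction in which every nonzero Fourier character can be decoded. Zuckerman \cite{Zuckerman} used extractors and dispersers to reach the exponent $1-\varepsilon$. These arguments concern sets or Boolean tables. The new part is Properties~\ref{prop:normal}--\ref{prop:gain}, which deal with an arbitrary real subspace at a cost linear in its dimension.
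\end{remark}

\section{Rank Analysis for Satisfiable Formulas}

In this section we show that a satisfying assignment gives a completion of small rank.

\begin{theorem}\label{thm:yes}
If the formula is satisfiable, then every output of Algorithm~\ref{alg} has a $0/1$ completion with at most $2^{3t}$ distinct columns.
\end{theorem}

The proof rests on two properties. The first holds for every formula, and will be used again in Section~4.

\begin{property}\label{prop:good}
A random type is good with probability $1-o(1)$.
\end{property}

\begin{proof}
Write $i(z)=(\omega,g)$, and fix $\omega$, $b$ and the public bits. At any point $\xi$, the values of $\ell_{b,1},\dots,\ell_{b,s},y_b,g$ are uniform and independent. The second condition in \eqref{eq:alive} excludes at most $M$ values of $g(\xi)$. Hence $\xi$ satisfies \eqref{eq:private} and \eqref{eq:alive} with probability at least
\[
2^{-s-\kappa}(1-M2^{-\kappa})\ \ge\ 2^{-s-\kappa-1}.
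\]
These events are pairwise independent for distinct points, because $\cP$ contains all affine maps. The number of successful private strings thus has mean $\mu\ge2^{2cL-s-\kappa-1}$ and variance at most $\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu$. A union bound over $b$ and the public bits gives failure probability at most $B\,2^{-cL+s+\kappa+3}=o(1)$.
\end{proof}

A \emph{profile} is a tuple $(\xi_1,\dots,\xi_B)\in\cQ^B$. It \emph{serves} a type if, for every $b$, the point $\xi_b$ lies in $Z_b$ and satisfies \eqref{eq:alive}.

\begin{property}\label{prop:serve}
If the formula is satisfiable, there is a distribution on profiles under which every good type is served with probability at least $2^{-2t-o(t)}$.
\end{property}

\begin{proof}
Fix a labeling that satisfies all edges, and choose an independent uniform bit for each $u\in U$. In the field of $w$, write the label of $w$ and, for each edge $(w,u)$, the bit of $u$ as the mask. Set the unused public bits to zero, and choose all private bits uniformly and independently.

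Condition \eqref{eq:public} holds in all blocks provided that, for every $j$, the bit of $u_j$ equals the value of $h_j$ at the label of $u_j$. The vertices $u_j$ are distinct, so this has probability $2^{-t}$. Given the public bits, goodness implies that \eqref{eq:private} and \eqref{eq:alive} hold in all blocks with probability at least $2^{-(s+\kappa+2)B}=2^{-t-o(t)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
The claim is trivial if the algorithm stops in Step~2. Otherwise, draw $2^{3t}$ independent profiles from the distribution in Property~\ref{prop:serve}. The probability that some $z_a$ is served by none of them is at most $m\exp(-2^{t-o(t)})<1$. So there is a list of $2^{3t}$ profiles that serves all columns.

For each $a$, choose from the list a profile $(\xi_1,\dots,\xi_B)$ that serves $z_a$. Set $\X_{ia}=1$ if $f(\xi_b)\ne0$ for all $f\in F_i$ and all $b$, and set $\X_{ia}=0$ otherwise. Each column depends only on its profile, so there are at most $2^{3t}$ distinct columns. By \eqref{eq:alive}, the entry in row $i(z_a)$ is $1$. If $i\in O_{z_a}$, then some $f\in F_i$ agrees with some $y_b$ on $Z_b$. Then $f(\xi_b)=y_b(\xi_b)=0$, and so $\X_{ia}=0$.
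\end{proof}

\section{Residual Analysis for Unsatisfiable Formulas}

Throughout this section the formula is unsatisfiable, so the label cover instance has value at most $\gamma$.

\begin{theorem}\label{thm:no}
With probability $1-o(1)$, the output of Algorithm~\ref{alg} satisfies
\[
\|\X-\Y\|_\Omega^2\ \ge\ \Bigl(1-\frac{2^{t+6}\rank(\X)}{n}\Bigr)\|\Y\|_\Omega^2\qquad\text{for all }\X\in\R^{n\times m}.
\]
\end{theorem}

We bound the residual one column at a time. For a type $z$ with $i=i(z)$, a vector $\bx\in\R^n$ and a subspace $\cV\subset\R^n$, define
\[
e_z(\bx)=\Bigl(\sum_{i'\in O_z}x_{i'}^2\Bigr)^{1/2},\qquad
\Gamma_z(\cV)=\sup_{\bx\in\cV,\ x_i\ne0}\ \frac{x_i^2}{x_i^2+e_z(\bx)^2}\ \in[0,1],
\]
where the supremum of the empty set is $0$. We call $\Gamma_z(\cV)$ the \emph{gain}. Minimizing over the scalar multiples of $\bx$ shows that
\begin{equation}\label{eq:gain}
(x_i-1)^2+e_z(\bx)^2\ \ge\ 1-\Gamma_z(\cV)\qquad\text{for all }\bx\in\cV .
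\end{equation}

We establish five properties. The first is the only place where unsatisfiability is used.

\begin{property}\label{prop:classical}
Let $\sigma_1,\dots,\sigma_B:\cP\to\F_2$ be fixed nonzero linear functionals. For a random type,
\[
\Pr\bigl[\sigma_b\text{ vanishes on }H_b\text{ for all }b\bigr]\ \le\ 2^{-Kt}=1/n .
\]
\end{property}

\begin{proof}
The space $\cP$ is spanned by the maps $\alpha\,\xi^S$, where $\alpha\in\F_2^\kappa$, $|S|\le D$, and $\xi^S$ is the product of the coordinates of $\xi$ in $S$. For each $b$, choose $f_b=\alpha\,\xi^S$ with $\sigma_b(f_b)=1$ and $|S|$ as small as possible. Call block $b$ \emph{deep} if $|S|>D-c=K/\beta$.

\emph{Case 1: at least $\beta B$ blocks are deep.} Consider a deep block $b$ and one of its affine functions, $\ell(\xi)=\ell^{0}+\sum_p\ell^{p}\xi^{\{p\}}$. For each $p\in S$, the map $\alpha\,\ell\,\xi^{S\setminus\{p\}}$ has degree at most $D$ and vanishes on $Z_b$, so it lies in $H_b$. By the minimality of $|S|$,
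\[
\sigma_b\bigl(\alpha\,\ell\,\xi^{S\setminus\{p\}}\bigr)=\ell^{p}+\sum_{p'\notin S}\ell^{p'}\,\sigma_b\bigl(\alpha\,\xi^{(S\setminus\{p\})\cup\{p'\}}\bigr).
\]
If $\sigma_b$ vanishes on $H_b$, then the coefficients of $\ell$ in $S$ are determined by those outside $S$. This has probability $2^{-|S|}\le2^{-K/\beta}$. The deep blocks have at least $\beta Bs=\beta t$ independent affine functions in total, which gives the bound $2^{-Kt}$.

\emph{Case 2: fewer than $\beta B$ blocks are deep.} Let $w$ be a vertex in a block $b$ that is not deep. For $\phi\in\F_2^c$, let $\chi_{w,\phi}$ be the indicator that the field of $w$ equals $\phi$. It has degree $c$, so $f_b\chi_{w,\phi}\in\cP$. These maps sum to $f_b$ over $\phi$, so we can fix $\phi_w$ with $\sigma_b(f_b\chi_{w,\phi_w})=1$. We give $w$ the label, and its edges the masks, written in $\phi_w$. These choices do not depend on the type.

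For $u\in U$, let $n_u$ be the number of distinct values of $\pi_e(\text{label of }w)$ over the edges $e=(w,u)$ with $w$ labeled. Suppose that every $\sigma_b$ vanishes on $H_b$. Then $f_b\chi_{w,\phi_w}\notin H_b$, so the field of $w$ equals $\phi_w$ at some point of $Z_b$. By \eqref{eq:public}, the function $h_j$ must therefore take prescribed values at $n_{u_j}$ distinct arguments. By independence and the inequality of arithmetic and geometric means, the probability of this is at most
\begin{equation}\label{eq:amgm}
\prod_{j=1}^t\E_{u\in U_j}2^{-n_u}\ \le\ \Bigl(\frac1t\sum_{j=1}^t\E_{u\in U_j}2^{-n_u}\Bigr)^t\ \le\ \bigl(2\,\E_{u\in U}2^{-n_u}\bigr)^t .
\end{equation}

At most $\beta BL\le2\beta\nu$ left vertices are unlabeled. By biregularity and Markov's inequality, at most a fraction $4\beta$ of the right vertices have more than half of their edges going to unlabeled vertices. Any other $u$ with $n_u\le K+2$ can be labeled so that at least a fraction $1/(2K+4)$ of its edges is satisfied. Such vertices therefore form at most a fraction $(2K+4)\gamma$ of $U$. Hence
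\[
\E_{u\in U}2^{-n_u}\ \le\ 4\beta+(2K+4)\gamma+2^{-K-3}=3\cdot2^{-K-3},
\]
and \eqref{eq:amgm} is at most $2^{-Kt}$.
\end{proof}

The next property is the purpose of the extractor. It attaches to each $f\in\cP$ a matrix that is controlled by the rows carrying $f$, in such a way that these matrices average exactly to the identity. For other links between quantum-proof extractors and operator inequalities, see \cite{BFS,CW}.

\begin{property}\label{prop:normal}
Let $\bq_1,\dots,\bq_n\in\R^k$ satisfy $\sum_i\bq_i\bq_i^T=\bI$ and $\|\bq_i\|^2\le2^{-t}$. Then there are $k\times k$ matrices $\bA_f$, $f\in\cP$, such that
\begin{equation}\label{eq:moments}
\E_f\bA_f=\bI,\qquad \E_f\bA_f^T\bA_f\preceq4\bI,
\end{equation}
and
\begin{equation}\label{eq:local}
\|\bA_f\bv\|^2\ \le\ 2^{d+2}\sum_{i:\,f\in F_i}\langle\bq_i,\bv\rangle^2\qquad\text{for all }f\in\cP,\ \bv\in\R^k .
\end{equation}
\end{property}

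\begin{proof}
Define
\[
\bG_f=2^d\sum_i\Pr_\theta[f_{i,\theta}=f]\ \bq_i\bq_i^T ,
\]
so that $\E_f\bG_f=\bI$. Let $\bP$ be any positive semidefinite $k\times k$ matrix of trace one, and put $\bP_i=\bP^{1/2}\bq_i\bq_i^T\bP^{1/2}$. Then $\sum_i\bP_i=\bP$ and $\bP_i\preceq2^{-t}\bP$.

For each $\omega$, form the block diagonal matrix with the $2^d$ blocks $\bP_{(\omega,g)}$, $g\in\cP$. The traces of these matrices sum to one. All of them are dominated by the block diagonal matrix with blocks $2^{-t}\bP$, whose trace is $2^{d-t}\le2^{-d}N_0^{-C}$ by \eqref{eq:sizes}. Theorem~\ref{thm:ext} gives
\[
\E_\theta\sum_{g}\sum_f\Bigl\|\sum_{\omega:\,\Ext(\omega,\theta)+g=f}\bP_{(\omega,g)}-2^{-d}\sum_\omega\bP_{(\omega,g)}\Bigr\|_*\le\frac12 ,
\]
where we have shifted the summation index $f$ by $g$. We move $\E_\theta\sum_g$ inside the norm and obtain
\begin{equation}\label{eq:close}
\E_f\bigl\|\bP^{1/2}\bG_f\bP^{1/2}-\bP\bigr\|_*\le\frac12 .
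\end{equation}

For positive semidefinite $\bJ$, the Powers--St{\o}rmer inequality \cite{PS} states that $\|\bJ^{1/2}-\bP^{1/2}\|_F^2\le\|\bJ-\bP\|_*$. Consequently,
\[
2\|\bJ^{1/2}\bP^{1/2}\|_*\ \ge\ 2\tr(\bJ^{1/2}\bP^{1/2})\ \ge\ \tr\bJ+1-\|\bJ-\bP\|_* .
\]
Take $\bJ=\bP^{1/2}\bG_f\bP^{1/2}$. Then $\E_f\tr\bJ=1$ and $\|\bJ^{1/2}\bP^{1/2}\|_*=\tr(\bP\bG_f\bP)^{1/2}=\|\bG_f^{1/2}\bP\|_*$. Thus \eqref{eq:close} yields $\E_f\|\bG_f^{1/2}\bP\|_*\ge3/4$. Every square matrix is a positive semidefinite matrix times an orthogonal one, so
\begin{equation}\label{eq:lower}
2\,\E_f\|\bG_f^{1/2}\bZ\|_*\ \ge\ \|\bZ\|_*\ \ge\ \tr\bZ\qquad\text{for all }\bZ\in\R^{k\times k}.
\end{equation}

Now consider the compact convex set
\[
\mathcal C=\bigl\{\E_f\bC_f\bG_f^{1/2}:\ \|\bC_f\|_2\le2\text{ for all }f\bigr\}.
\]
By the duality of the spectral and trace norms, the maximum of $\tr(\bA\bZ)$ over $\bA\in\mathcal C$ is the left side of \eqref{eq:lower}. So no hyperplane separates $\bI$ from $\mathcal C$, and $\bI\in\mathcal C$. Take the corresponding matrices $\bA_f=\bC_f\bG_f^{1/2}$. They have mean $\bI$ and satisfy $\bA_f^T\bA_f\preceq4\bG_f$, which implies both \eqref{eq:moments} and \eqref{eq:local}.
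\end{proof}

Given such matrices and a type, we define
\[
\bT_b=\bI-\E_{f\in y_b+H_b}\bA_f,\qquad \bS_0=\bI,\qquad \bS_b=\bT_1\bT_2\cdots\bT_b .
\]
These matrices do not depend on $i(z)$. By \eqref{eq:local}, a vector orthogonal to all $\bq_{i'}$ with $i'\in O_z$ is fixed by every $\bT_b$, and hence by $\bS_B$. We now show that $\bS_B$ is nevertheless small. The product plays a role similar to that of consecutive measurements in the analysis of entangled provers \cite{IV}.

\begin{property}\label{prop:product}
For a random type, $\E\|\bS_b\|_F^2\le4^bk$ for $0\le b\le B$, and $\E\|\bS_B\|_F^2\le4^Bk/n$.
\end{property}

\begin{proof}
For a linear functional $\sigma:\cP\to\F_2$, let $\widehat\bA_\sigma=\E_f(-1)^{\sigma(f)}\bA_f$. Then $\bA_f=\sum_\sigma(-1)^{\sigma(f)}\widehat\bA_\sigma$. By \eqref{eq:moments} and Parseval's identity,
\[
\widehat\bA_0=\bI,\qquad\sum_\sigma\widehat\bA_\sigma^T\widehat\bA_\sigma\preceq4\bI .
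\]
Hence $\sum_\sigma\|\widehat\bA_\sigma\bZ\|_F^2\le4\|\bZ\|_F^2$ for every $\bZ$. Applying this $b$ times, starting with the leftmost factor, we get
\begin{equation}\label{eq:mass}
\sum_{\sigma_1,\dots,\sigma_b}\|\widehat\bA_{\sigma_1}\cdots\widehat\bA_{\sigma_b}\|_F^2\ \le\ 4^b\|\bI\|_F^2=4^bk .
\end{equation}
Averaging over the coset $y_b+H_b$ removes the functionals that do not vanish on $H_b$. The term $\sigma=0$ cancels against $\bI$, so
\[
\bT_b=-\sum_{\sigma\ne0,\ \sigma|_{H_b}=0}(-1)^{\sigma(y_b)}\widehat\bA_\sigma .
\]
The maps $y_1,\dots,y_B$ are uniform, independent of each other, and independent of $H_1,\dots,H_B$. By the orthogonality of characters,
\[
\E\|\bS_b\|_F^2=\sum_{\sigma_1,\dots,\sigma_b\ne0}\Pr\bigl[\sigma_1|_{H_1}=0,\dots,\sigma_b|_{H_b}=0\bigr]\ \|\widehat\bA_{\sigma_1}\cdots\widehat\bA_{\sigma_b}\|_F^2 .
\]
Each probability is at most $1$. For $b=B$ it is at most $1/n$ by Property~\ref{prop:classical}. Both claims now follow from \eqref{eq:mass}.
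\end{proof}

An arbitrary subspace need not satisfy the bound $\|\bq_i\|^2\le2^{-t}$. We arrange this with the reweighting lemma of Cohen et al.\ \cite[Lemma~1]{Cohen}, which says the following. For every $k$-dimensional subspace $\cV\subset\R^n$ and every $\tau>0$, there is a diagonal matrix $\bm\Lambda$ with entries $\lambda_i\in[0,1]$, at most $k/\tau$ of them different from $1$, such that all diagonal entries of the orthogonal projector onto $\bm\Lambda\cV$ are at most $\tau$.

\begin{property}\label{prop:gain}
For every subspace $\cV\subset\R^n$ of dimension $k$, a random type satisfies $\E\,\Gamma_z(\cV)\le2^{t+1}k/n$.
\end{property}

\begin{proof}
Take $\bm\Lambda$ for $\tau=2^{-t}$, and write $i=i(z)$. Then
\begin{equation}\label{eq:bad1}
\Pr[\lambda_i\ne1]\le2^tk/n .
\end{equation}
If $\bm\Lambda\cV=\{0\}$, the gain is zero whenever $\lambda_i=1$, and we are done. Otherwise, let $\bq_1^T,\dots,\bq_n^T$ be the rows of a matrix whose columns form an orthonormal basis of $\bm\Lambda\cV$. Properties~\ref{prop:normal} and~\ref{prop:product} apply to these vectors, in a dimension that is at most $k$. By Markov's inequality,
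\begin{equation}\label{eq:bad2}
\Pr\bigl[\|\bS_B\|_2>1/2\bigr]\le4^{B+1}k/n .
\end{equation}

Suppose that $\|\bS_B\|_2\le1/2$. The matrices $\bJ_b=(\bI-\bS_B)^{-1}\bS_{b-1}$ then satisfy $\|\bJ_b\|_F\le2\|\bS_{b-1}\|_F$. The telescoping identity $\bI-\bS_B=\sum_b\bS_{b-1}(\bI-\bT_b)$ gives
\begin{equation}\label{eq:tele}
\bI=\sum_{b=1}^B\bJ_b(\bI-\bT_b).
\end{equation}
Let $\bx\in\cV$, and choose $\bv$ with $\langle\bq_{i'},\bv\rangle=\lambda_{i'}x_{i'}$ for all $i'$. If $f\in y_b+H_b$, then every row that carries $f$ belongs to $O_z$. Since $0\le\lambda_{i'}\le1$, inequality \eqref{eq:local} gives $\|\bA_f\bv\|\le2^{1+d/2}e_z(\bx)$. Averaging over the coset, we get
\[
\|(\bI-\bT_b)\bv\|\le2^{1+d/2}e_z(\bx).
\]
If also $\lambda_i=1$, then \eqref{eq:tele} yields
\[
|x_i|=|\langle\bq_i,\bv\rangle|\ \le\ 2^{1+d/2}\,e_z(\bx)\sum_{b=1}^B\|\bJ_b^T\bq_i\| .
\]
This holds for all $\bx\in\cV$, so
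\[
\Gamma_z(\cV)\ \le\ 2^{d+2}B\sum_{b=1}^B\|\bJ_b^T\bq_i\|^2 .
\]

The row $i$ is uniform and independent of $\bS_0,\dots,\bS_B$, and $\sum_i\|\bJ_b^T\bq_i\|^2=\|\bJ_b\|_F^2$. Hence the types outside the events in \eqref{eq:bad1} and \eqref{eq:bad2} contribute at most
\[
\frac{2^{d+4}B}{n}\sum_{b=1}^B\E\|\bS_{b-1}\|_F^2\ \le\ \frac{2^{d+4}B^24^Bk}{n}
\]
to the expected gain. On those two events the gain is at most $1$. Altogether,
\[
\E\,\Gamma_z(\cV)\le\frac kn\bigl(2^t+4^{B+1}+2^{d+4}B^24^B\bigr)\le\frac{2^{t+1}k}{n},
\]
because $d+B=o(t)$.
\end{proof}

The column space of $\X$ may depend on the sampled types, so we need a bound that is uniform in $\cV$. As in the generalization bounds of Srebro et al.\ \cite{SAJ}, we count sign patterns. We use Warren's theorem \cite{Warren} in the form given in \cite[Proposition~5.5]{Alon}: if $J\ge v$, then $J$ real polynomials of degree at most $g$ in $v$ variables have at most $(8egJ/v)^v$ sign patterns in $\{-,0,+\}^J$. Let $\overline\Gamma_z(\cV)=\lceil n\Gamma_z(\cV)\rceil/n\in[0,1]$.

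\begin{property}\label{prop:count}
Let $1\le k\le n$. As $\cV$ ranges over the $k$-dimensional subspaces of $\R^n$, there are at most $2^{2\nu^2nk}$ different functions $z\mapsto\overline\Gamma_z(\cV)$.
\end{property}

\begin{proof}
A type is described by at most
\[
Kt+t\bigl(\lceil\log|U|\rceil+|\Sigma_U|\bigr)+t(3cL+1)+Bd\ \le\ \nu^2
\]
bits. Represent $\cV$ by a basis matrix $\mathbf V\in\R^{n\times k}$. For $a\in\{0,\dots,n\}$, we have $\Gamma_z(\cV)\le a/n$ if and only if the quadratic form
\[
\frac an\bigl(x_{i(z)}^2+e_z(\bx)^2\bigr)-x_{i(z)}^2
\]
is nonnegative on $\cV$. In the basis $\mathbf V$, this form is a symmetric $k\times k$ matrix whose entries are quadratic in $\mathbf V$. Whether it is positive semidefinite is determined by the signs of the $k$ non-leading coefficients of its characteristic polynomial. So the function $z\mapsto\overline\Gamma_z(\cV)$ is determined by the signs of at most $2^{\nu^2}(n+1)k$ polynomials of degree at most $2k$ in $nk$ variables. Since $\log n\le\nu$, the number of sign patterns is at most $(32e\,n\,2^{\nu^2})^{nk}\le2^{2\nu^2nk}$.
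\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
By Property~\ref{prop:good}, the algorithm reaches Step~3 with probability $1-o(1)$. Given this, $z_1,\dots,z_m$ are independent random types conditioned on being good, and $\|\Y\|_\Omega^2=m$. The conditioning at most doubles the expected gain. So for a fixed $\cV$ of dimension $k\ge1$, Property~\ref{prop:gain} gives
\[
\E\sum_{a=1}^m\overline\Gamma_{z_a}(\cV)\ \le\ m\Bigl(\frac{2^{t+2}k}{n}+\frac1n\Bigr)\ \le\ \mu_k,\qquad\text{where }\ \mu_k=\frac{2^{t+3}km}{n}=2^{t+3}nk .
\]
Since $2^x\le1+x$ on $[0,1]$, the expectation of $2^{\sum_a\overline\Gamma_{z_a}(\cV)}$ is at most $e^{\mu_k}$. The sum therefore exceeds $8\mu_k$ with probability at most $2^{-6\mu_k}$. By Property~\ref{prop:count}, the probability that this happens for some $\cV$ is at most
\[
\sum_{k\ge1}2^{(2\nu^2-6\cdot2^{t+3})nk}=o(1).
\]
Thus, with probability $1-o(1)$,
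\begin{equation}\label{eq:total}
\sum_{a=1}^m\Gamma_{z_a}(\cV)\ \le\ \frac{2^{t+6}\dim\cV}{n}\,m\qquad\text{for all subspaces }\cV\subset\R^n .
\end{equation}
Let $\cV$ be the column space of $\X$. Summing \eqref{eq:gain} over the columns of $\X$ and applying \eqref{eq:total} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time was bounded in Section~2. Since $2^{t+6}\le2^{3t}=n^{3/K}\le n^{\varepsilon}$, parts (i) and (ii) follow from Theorems~\ref{thm:yes} and~\ref{thm:no}.
\end{proof}

\begin{remark}
The order in which the random choices are averaged matters. The condition $\E_f\bA_f=\bI$ removes the zero functional from every block. The maps $y_b$ then remove all interference between different tuples of functionals. Only after that is the label cover instance consulted, for one fixed tuple at a time. Each block costs a factor $4$ in \eqref{eq:mass}, which is affordable because $B=o(\log n)$.
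\end{remark}

\section{Optimality of the Rank-One Pursuit Rate}

We now state the consequences for algorithms. An algorithm may be randomized. It outputs a rational matrix, and it must succeed with probability at least $2/3$ on every admissible input with $n=\min(m,n)$ sufficiently large.

\begin{theorem}\label{thm:opt}
Assume the randomized ETH, and fix $\varepsilon\in(0,1)$. No polynomial time algorithm performs any of the following tasks, even when all observed entries are $0$ or $1$.
\begin{enumerate}
\item[(a)] Given $\Y_\Omega$ with a completion of rank at most $n^{\varepsilon}$, output an integer $1\le k\le n^{1-\varepsilon}$ of its choice and a matrix $\X$ of rank at most $k$ with
\[
\|\X-\Y\|_\Omega^2\le\Bigl(1-\frac1{n^{1-\varepsilon}}\Bigr)^k\|\Y\|_\Omega^2 .
\]
\item[(b)] Given $\Y_\Omega$ with a completion of rank at most $n^{\varepsilon}$, output $\X$ of rank at most $n^{1-\varepsilon}$ with $\|\X-\Y\|_\Omega^2\le(1-n^{-\varepsilon/2})\|\Y\|_\Omega^2$.
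\item[(c)] Given any $\Y_\Omega$, output $\X$ of rank at most $n^{1-\varepsilon}$ whose residual is no larger than that of the best $0/1$ matrix of rank at most one.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/3$. Run the supposed algorithm on the result, and stop it if it exceeds its time bound. Accept the formula if the output satisfies
\begin{equation}\label{eq:test}
\|\X-\Y\|_\Omega^2<\bigl(1-\rank(\X)\,n^{\varepsilon/3-1}\bigr)\|\Y\|_\Omega^2 .
\end{equation}
The total time is $2^{O(N^{1-\delta})}$, and an unsatisfiable formula is accepted with probability $o(1)$. To contradict the hypothesis, it remains to check that success implies \eqref{eq:test} when the formula is satisfiable.

For (a), put $x=k\,n^{\varepsilon-1}\le1$. The relative squared residual is at most $e^{-x}\le1-x/2$, and $x/2>k\,n^{\varepsilon/3-1}$ for large $n$.

For (b), we have $\rank(\X)\,n^{\varepsilon/3-1}\le n^{-2\varepsilon/3}<n^{-\varepsilon/2}$.

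For (c), take the completion from Theorem~\ref{thm:main}(i). Keep the copies of its most frequent column, and set the other columns to zero. This is a $0/1$ matrix of rank one with relative squared residual at most $1-n^{-\varepsilon/3}$. An output that is at least as good satisfies the inequality in (b), and hence \eqref{eq:test}.
\end{proof}

\begin{remark}
With $n$ in place of $n^{1-\varepsilon}$, the inequality in (a) is the guarantee \eqref{eq:rate} of OR1MP and of its economic version. Inexact singular vectors cost only a constant factor in that rate \cite[Section~6]{Wang}. So more elaborate weight updates, convex relaxations and nonconvex methods cannot improve the worst case rate by a polynomial factor. On the other hand, copying the $k$ observed rows of largest norm already gives relative squared residual at most $1-k/n$. Theorem~\ref{thm:opt} thus also shows that a low rank promise of this kind cannot, by itself, account for the fast convergence seen in practice.
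\end{remark}

\section{An Extension to Incoherent Matrices and Other Losses}

Recovery theorems assume incoherence and sufficiently many observations. In the spirit of Hardt et al.\ \cite{HMRW}, we show that neither assumption helps when $\Omega$ is arbitrary. The \emph{coherence} of an $r$-dimensional subspace of $\R^n$ is $n/r$ times its largest leverage score, where the leverage scores are the diagonal entries of its orthogonal projector.

\begin{theorem}\label{thm:incoherent}
Theorem~\ref{thm:main} remains true, with $n\le m\le n^2$, under two additional requirements: at least a fraction $1-n^{-\varepsilon/6}$ of all entries is observed, and in case (i) the row and column spaces of the completion have coherence at most $6$.
\end{theorem}

\begin{proof}
Take an $n\times m$ instance from Theorem~\ref{thm:main} with parameter $\varepsilon/4$. Append $2n$ rows and $2m$ columns with no observed entries. Place $h=\lceil n^{\varepsilon/4}\rceil$ copies of the result along the diagonal of a block matrix, and reveal zeros in all the other blocks. The new matrix has $n'=3hn\le6n^{1+\varepsilon/4}$ rows. Its fraction of unobserved entries is at most $1/h\le(n')^{-\varepsilon/6}$.

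In case (ii), apply \eqref{eq:converse} to each copy of the original instance. A submatrix of $\X$ has rank at most $\rank(\X)$, and $n^{1-\varepsilon/4}\ge(n')^{1-\varepsilon}$. So \eqref{eq:converse} holds for the new instance.

In case (i), let the original completion have rank $r\le n^{\varepsilon/4}$, and select an $r\times r$ submatrix of largest absolute determinant. By Cramer's rule, every row is a combination of the selected rows with coefficients in $[-1,1]$, and likewise for the columns. Fill $n$ of the new rows with copies of the selected rows, using each at least $\lfloor n/r\rfloor$ times. Then fill $m$ of the new columns in the same way. Every $\bx$ in the column space of this $2n\times2m$ matrix satisfies
\[
x_i^2\ \le\ r\sum_{i'\text{ selected}}x_{i'}^2\ \le\ \frac{2r^2}{n}\|\bx\|^2 ,
\]
so its leverage scores are at most $2r^2/n$.

In the remaining $n$ rows and $m$ columns, place a direct summand made of $r^2$ all-ones diagonal blocks of nearly equal sizes. Its leverage scores are also at most $2r^2/n$. The resulting $3n\times3m$ matrix has rank $r+r^2$, so its column space has coherence at most $6$. The same argument applies to the row space. Repetition along the diagonal does not change the coherence. The number of distinct columns is at most $h(n^{\varepsilon/4}+r^2)\le(n')^{\varepsilon}$.
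\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for the loss $\sum_{(i,a)\in\Omega}|\X_{ia}-\Y_{ia}|^p$ with $1\le p\le2$. Consider a column $\bx$ of $\X$ whose type has gain $\Gamma\le1/2$, and put $\eta^2=\Gamma/(1-\Gamma)\le1$. Then $|x_i|\le\eta\,e_z(\bx)$, and $e_z(\bx)$ is at most the $\ell_p$ norm of $\bx$ on $O_z$. Apply H\"older's inequality to $1\le|1-x_i|+\eta\,e_z(\bx)$. The loss of the column is at least $1$ for $p=1$, and for $p>1$ it is at least
\[
\bigl(1+\eta^{p/(p-1)}\bigr)^{1-p}\ \ge\ (1+\eta^2)^{-1}=1-\Gamma .
\]
So every column, whatever its gain, has loss at least $1-2\Gamma$. The claim follows from \eqref{eq:total} and $2^{t+7}\le n^{\varepsilon}$.
\end{remark}

\section{Conclusion}

We have determined, up to a factor $n^{\varepsilon}$ in the rank, how well an efficient algorithm can fit partially observed low rank data on an arbitrary pattern. Under the randomized ETH, each unit of rank can be guaranteed to remove only about a $1/\min(m,n)$ fraction of the squared residual, which is what rank-one matrix pursuit achieves.

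The result has three limitations. The reduction takes subexponential time, so it does not prove NP-hardness. The instances have shape $n\times n^2$, and padding them to $m\times m$ gives the exponent $1/2-\varepsilon$ in place of $1-\varepsilon$ for square matrices. Finally, the promised exact completion has rank $n^{\varepsilon}$, and we do not know the best rate for data of constant rank.

\begin{thebibliography}{99}\small

\bibitem{Alon} N.~Alon, \emph{Tools from higher algebra}, in Handbook of Combinatorics, Elsevier, 1995, pp.~1749--1783.

\bibitem{BMV} M.~Bafna, D.~Minzer, and N.~Vyas, \emph{Quasi-linear size PCPs with small soundness from HDX}, arXiv:2407.12762, 2024.

\bibitem{Barak} B.~Barak, P.~Gopalan, J.~H\aa stad, R.~Meka, P.~Raghavendra, and D.~Steurer, \emph{Making the long code shorter}, SIAM J. Comput., 44 (2015).

\bibitem{BFS} M.~Berta, O.~Fawzi, and V.~B. Scholz, \emph{Quantum-proof randomness extractors via operator space theory}, IEEE Trans. Inform. Theory, 63 (2017).

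\bibitem{BRW} A.~Bhaskara, A.~K. Ruwanpathirana, and M.~Wijewardena, \emph{Additive error guarantees for weighted low rank approximation}, in Proc. ICML, 2021.

\bibitem{CR} E.~J. Cand\`es and B.~Recht, \emph{Exact matrix completion via convex optimization}, Found. Comput. Math., 9 (2009).

\bibitem{CH} D.~Chawin and I.~Haviv, \emph{New hardness results for low-rank matrix completion}, arXiv:2506.18440, 2025.

\bibitem{CW} K.~Cheng and R.~Wu, \emph{Matrix samplers and quantum-proof extractors: their correspondence and almost-optimal constructions}, arXiv:2610.37122, 2026.

\bibitem{Cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, \emph{Uniform sampling for matrix approximation}, in Proc. ITCS, 2015; arXiv:1408.5099.

\bibitem{DPVR} A.~De, C.~Portmann, T.~Vidick, and R.~Renner, \emph{Trevisan's extractor in the presence of quantum side information}, SIAM J. Comput., 41 (2012); arXiv:0912.5514.

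\bibitem{DG} I.~Dinur and V.~Guruswami, \emph{PCPs via the low-degree long code and hardness for constrained hypergraph coloring}, Israel J. Math., 209 (2015).

\bibitem{FK} U.~Feige and J.~Kilian, \emph{Zero knowledge and the chromatic number}, J. Comput. System Sci., 57 (1998).

\bibitem{GG} N.~Gillis and F.~Glineur, \emph{Low-rank matrix approximation with weights or missing data is NP-hard}, SIAM J. Matrix Anal. Appl., 32 (2011).

\bibitem{GRT} V.~Guruswami, X.~Ren, and S.~Tang, \emph{Strong inapproximability for a promise rank problem}, arXiv:2605.11545, 2026.

\bibitem{HMRW} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz, \emph{Computational limits for matrix completion}, in Proc. COLT, 2014; arXiv:1402.2331.

\bibitem{Hariri} E.~Hariri, \emph{Optimal matrix completion}, arXiv:2611.40571, 2026.

\bibitem{Hastad} J.~H\aa stad, \emph{Clique is hard to approximate within $n^{1-\varepsilon}$}, Acta Math., 182 (1999).

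\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci., 63 (2001).

\bibitem{IV} T.~Ito and T.~Vidick, \emph{A multi-prover interactive proof for NEXP sound against entangled provers}, in Proc. FOCS, 2012.

\bibitem{JS} M.~Jaggi and M.~Sulovsk\'y, \emph{A simple algorithm for nuclear norm regularized problems}, in Proc. ICML, 2010.

\bibitem{KM} Karthik C.~S. and D.~Minzer, \emph{Almost optimal lower bounds under almost ETH for approximating Euclidean $k$-means}, arXiv:2611.14892, 2026.

\bibitem{Kelner} J.~A. Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian, \emph{Matrix completion in almost-verification time}, in Proc. FOCS, 2023; arXiv:2308.03661.

\bibitem{Khot01} S.~Khot, \emph{Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring}, in Proc. FOCS, 2001.

\bibitem{Khot06} S.~Khot, \emph{Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique}, SIAM J. Comput., 36 (2006).

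\bibitem{MR} D.~Moshkovitz and R.~Raz, \emph{Two-query PCP with subconstant error}, J. ACM, 57 (2010).

\bibitem{Peeters} R.~Peeters, \emph{Orthogonal representations over finite fields and the chromatic number of graphs}, Combinatorica, 16 (1996).

\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, \emph{Free states of the canonical anticommutation relations}, Comm. Math. Phys., 16 (1970).

\bibitem{SGS} S.~Shalev-Shwartz, A.~Gonen, and O.~Shamir, \emph{Large-scale convex minimization with a low-rank constraint}, in Proc. ICML, 2011.

\bibitem{SAJ} N.~Srebro, N.~Alon, and T.~Jaakkola, \emph{Generalization error bounds for collaborative prediction with low-rank matrices}, in Proc. NIPS, 2004.

\bibitem{Trevisan} L.~Trevisan, \emph{Extractors and pseudorandom generators}, J. ACM, 48 (2001).

\bibitem{Wang} Z.~Wang, M.-J. Lai, Z.~Lu, W.~Fan, H.~Davulcu, and J.~Ye, \emph{Orthogonal rank-one matrix pursuit for low rank matrix completion}, SIAM J. Sci. Comput., 37 (2015); arXiv:1404.1377.

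\bibitem{Warren} H.~E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc., 133 (1968).

\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou, \emph{Achieving order-optimal matrix completion via nuclear norm minimization}, arXiv:2612.05894, 2026.

\bibitem{Zuckerman} D.~Zuckerman, \emph{Linear degree extractors and the inapproximability of Max Clique and Chromatic Number}, Theory Comput., 3 (2007).

\end{thebibliography}

\end{document}
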